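# A saddle point proof of the second order expansion for problems with second order regular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Bonnans, Cominetti and Shapiro on the second order expansion of the optimal value, and the expansion of nearly optimal solutions, of a smooth problem perturbed along a fixed direction. The decision space is finite dimensional and the constraint set is a closed convex subset of a Banach space. We assume the directional constraint qualification, second order regularity of the constraint set, and the existence of a Lipschitz stable $o(t^2)$-optimal trajectory. A saddle point of a proximal Lagrangian supplies both a feasible path and the multiplier that bounds its cost. No metric regularity theorem, conic duality theorem or calculus of second order tangent sets is used.

**Key-words:** Sensitivity analysis, optimal value function, directional constraint qualification, second order regularity, proximal Lagrangian, minimax theorem.

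**AMS subject classifications** 49K40, 90C31, 49J35

## 1 Introduction

This paper concerns the behavior, for $u=td$ and $t\downarrow0$, of the optimal value $v(u)$ and the nearly optimal solutions of

$$(P_u)\qquad \operatorname*{Min}_{x\in X}\ f(x,u)\quad\text{subject to}\quad G(x,u)\in K .$$

Here $X$ is finite dimensional, $f$ and $G$ are of class $\mathcal C^2$, and $K$ is a closed convex subset of a Banach space. For nonlinear programs such expansions are classical [2, 13]. For general $K$ they contain a curvature term. Bonnans, Cominetti and Shapiro [5, Theorem 4.1] proved that

$$v(td)=v(0)+t\,v(PL_d)+\tfrac12t^2\,v(Q_d)+o(t^2),$$

where $(PL_d)$ is the linearized problem and $(Q_d)$ is a min-max problem that includes this term. They also described the corresponding trajectories. The result requires a directional constraint qualification, second order regularity of $K$, and an $o(t^2)$-optimal trajectory that is Lipschitz stable. Our aim is a simpler proof of it.

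The lower estimate of $v(td)$ follows quickly from the definition of second order regularity, and we keep the argument of [5] for it. The work lies in the upper estimate and in the construction of feasible paths, which [5] takes from Bonnans and Cominetti [4]; see also [6, Chapter 4]. That route needs a directional stability theorem, to turn almost feasible parabolas into feasible paths. It also needs two strong duality theorems, one for the linearized problem and one for the second order problem, the latter resting on properties of second order tangent sets. The stability theorem was later generalized in [1], and second order duality was developed further, in finite dimensions, in [11].

We replace these three results by one construction. Given an almost feasible path $p_t$, we add $|x-p_t|^2/(2\delta)$ to the Lagrangian, restrict the multiplier to a large ball, and take a saddle point. The constraint qualification keeps the multiplier away from the boundary of the ball, so the primal point is feasible. The saddle inequality then gives the upper estimate directly in its dual form.

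EXAMPLE. Take $d=1$ and consider

$$\operatorname*{Min}_{x\in\mathbb R^2}\ x_2-ux_1\quad\text{s.t.}\quad (x_1,x_2,x_2-u)\in K:=\{y\in\mathbb R^3: y_2\ge y_1^2,\ y_3\le0\}.$$

For $u=0$ the only feasible point is $0$, and its multipliers are $(0,-1-\alpha,\alpha)$, $\alpha\ge0$. Robinson's constraint qualification fails, but the directional one holds. The linearized problem is solved by every $h=(s,0)$, and the path $th$ is infeasible if $s\neq0$. Now minimize $x_2-tx_1+|x-th|^2/(2t)$ over the feasible set of $(P_t)$. The solution has $x_1=ts+O(t^2)$ and $x_2=x_1^2$, and its multiplier tends to $(0,-1,0)$. Its cost is $t^2(s^2-s)+O(t^3)$, where $s^2$ is the curvature term. The best choice $s=\frac12$ gives $v(t)=-t^2/4$ to second order.

The ingredients have precedents. Obtaining multipliers from a penalized problem with a proximal term goes back at least to McShane [10], and the proximal Lagrangian is that of Rockafellar [12]. Ioffe [9] approached sensitivity analysis through unconstrained composite problems. In finite dimensions, penalized proximal problems are used to prove error bounds by Gfrerer and Mordukhovich [8] and by Bai and Ye [3]. A penalty method gives second order conditions for conic problems in [7]. Our Lemma 3.1 is a directional form of the classical boundedness of multipliers [15]. What we have not found elsewhere is the use of one saddle point for feasibility, for both dualities and for the curvature term.

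Theorem 4.1 below contains all three assertions of [5, Theorem 4.1]. In the assertion on multipliers we make explicit a condition that the proof in [5] uses: the limit is taken along values of $t$ for which the difference quotients of the trajectory stay bounded. Section 5 shows that the assertion is false if this condition is simply dropped. We do not treat the Hölder expansions of [5].

## 2 Preliminaries

### 2.1 Basic notation

Let $X$ be a finite dimensional space with Euclidean norm $|\cdot|$, $U$ a topological vector space, $Y$ a Banach space, and $K\subset Y$ a closed convex set. The mappings $f:X\times U\to\mathbb R$ and $G:X\times U\to Y$ are of class $\mathcal C^2$. We write $\Phi(u)$ for the feasible set of $(P_u)$, and $v(P)$, $S(P)$ for the value and the solution set of a problem $(P)$. A trajectory $x(t)\in\Phi(td)$, defined for small $t>0$, is *$o(t^2)$-optimal* if $f(x(t),td)\le v(td)+o(t^2)$.

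Fix $d\in U$ and $x_0\in S(P_0)$. After translations we may, and do, assume

$$x_0=0,\qquad f(x_0,0)=v(0)=0,\qquad G(x_0,0)=0\in K .$$

We abbreviate $f(x,td)$ and $G(x,td)$ to $f(x,t)$ and $G(x,t)$, and set $L(x,\lambda,t):=f(x,t)+\langle\lambda,G(x,t)\rangle$ for $\lambda\in Y^*$. With all derivatives taken at $(0,0)$, put

$$c:=D_xf,\qquad A:=D_xG,\qquad b:=D_tG,$$

$$f_1(h):=Df\,(h,1),\qquad G_1(h):=Ah+b,$$

$$f_2(h):=D^2f\,((h,1),(h,1)),\qquad G_2(h):=D^2G\,((h,1),(h,1)).$$

If $x=th+\frac12t^2w$, where $w$ may depend on $t$ provided $tw\to0$, Taylor's formula gives

$$\begin{aligned} f(x,t)&=tf_1(h)+\tfrac12t^2\,(c\cdot w+f_2(h))+o(t^2),\\ G(x,t)&=tG_1(h)+\tfrac12t^2\,(Aw+G_2(h))+o(t^2).\end{aligned}\tag{2.1}$$

The support function of $T\subset Y$ is $\sigma(\lambda,T):=\sup_{y\in T}\langle\lambda,y\rangle$. The function $\sigma(\cdot,K)$ is nonnegative, sublinear and weak\* lower semicontinuous. We use the conventions $\sigma(\lambda,\emptyset)=-\infty$ and $\operatorname{dist}(y,\emptyset)=+\infty$.

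We shall use the separation theorem, the uniform boundedness principle, the Banach–Alaoglu theorem, and the following form of Sion's theorem [14].

**Minimax theorem.** *Let $B$ and $W$ be nonempty compact convex subsets of Hausdorff topological vector spaces. Let $\Psi:B\times W\to\mathbb R$ be quasiconvex and lower semicontinuous in the first variable, and quasiconcave and upper semicontinuous in the second. Then $\Psi$ has a saddle point.*

Replacing $\Psi$ by $\arctan\Psi$ shows that the value $-\infty$ may be allowed.

### 2.2 First order problems

A *Lagrange multiplier* associated with $x\in\Phi(td)$ is an element $\lambda\in Y^*$ such that $D_xL(x,\lambda,t)=0$ and $\lambda$ is normal to $K$ at $G(x,t)$. The latter means that $\sigma(\lambda,K)\le\langle\lambda,G(x,t)\rangle$. The multipliers of $(P_0)$ at $x_0$ form the set

$$\Lambda:=\{\lambda\in Y^*: c+A^*\lambda=0,\ \sigma(\lambda,K)=0\}.$$

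By convexity, the tangent cone $T_K(0):=\{z:\operatorname{dist}(tz,K)=o(t)\}$ is the closure of $\mathbb R_+K$. The linearized problem and its dual are

$$(PL_d)\qquad \operatorname*{Min}_h\ f_1(h)\quad\text{s.t.}\quad G_1(h)\in T_K(0),$$

$$(DL_d)\qquad \operatorname*{Max}_{\lambda\in\Lambda}\ \ell(\lambda):=D_tL(0,\lambda,0).$$

The *directional constraint qualification* of [4] is

$$(DCQ)\qquad 0\in\operatorname{int}\,(AX+\mathbb R_+b-K).$$

Two facts are immediate from Taylor's formula. First, for $t_k\downarrow0$,

$$x_k\in\Phi(t_kd),\ \ x_k/t_k\to h\quad\Longrightarrow\quad G_1(h)\in T_K(0),\ \ f(x_k,t_k)/t_k\to f_1(h).\tag{2.2}$$

Second, if $x_t\in\Phi(td)$, $x_t=O(t)$ and $\mu\in\Lambda$, then

$$f(x_t,t)\ge L(x_t,\mu,t)=t\,\ell(\mu)+O(t^2).\tag{2.3}$$

### 2.3 Second order problems

For $h$ feasible for $(PL_d)$, the second order tangent set to $K$ in the direction $G_1(h)$ is

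$$\mathcal T(h):=\{r\in Y:\operatorname{dist}(tG_1(h)+\tfrac12t^2r,\,K)=o(t^2)\}.$$

It is closed, since the distance function is Lipschitz. The following is Definition 2.2 of [5] in our notation.

**Definition 2.1** *The set $K$ is second order regular in the direction $G_1(h)$ with respect to $A$ if $\operatorname{dist}(r_k,\mathcal T(h))\to0$ whenever*

$$t_k\downarrow0,\qquad t_kG_1(h)+\tfrac12t_k^2r_k\in K,\qquad r_k=Aw_k+a_k,$$

*with $t_kw_k\to0$ and $\{a_k\}$ convergent in $Y$.*

Define

$$q(h,\lambda):=f_2(h)+\langle\lambda,G_2(h)\rangle-\sigma(\lambda,\mathcal T(h)),\qquad Q(h):=\sup_{\lambda\in S(DL_d)}q(h,\lambda).$$

The two second order problems of [5] are

$$(Q_d)\qquad\operatorname*{Min}_{h\in S(PL_d)}\ Q(h),$$

$$(PQ_{d,h})\qquad\operatorname*{Min}_w\ c\cdot w+f_2(h)\quad\text{s.t.}\quad Aw+G_2(h)\in\mathcal T(h).$$

We measure costs by the quotient

$$\Delta_h(x,t):=\frac{f(x,t)-tf_1(h)}{\frac12t^2}.$$

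## 3 Bounded multipliers and feasible paths

Throughout this section $(DCQ)$ is assumed. It enters only through the following inequality.

**Lemma 3.1** *There is $\kappa>0$ such that, for all $\lambda\in Y^*$,*

$$\|\lambda\|\le\kappa\,m(\lambda),\qquad\text{where}\quad m(\lambda):=\max\{|A^*\lambda|,\ \sigma(\lambda,K),\ -\langle\lambda,b\rangle\}.$$

**Proof.** Let $z\in Y$. By $(DCQ)$ we can write $\varepsilon z=y-A\xi-\tau b$ with $\varepsilon>0$, $y\in K$, $\xi\in X$ and $\tau\ge0$. Hence $\varepsilon\langle\lambda,z\rangle\le1+|\xi|+\tau$ whenever $m(\lambda)\le1$. As this applies to $-z$ as well, the set $\{m\le1\}$ is pointwise bounded, and therefore bounded. The inequality follows because $m$ is nonnegative and positively homogeneous. ■

In particular $S(DL_d)$, on which $m$ is constant, is bounded and so weak\* compact. When it is nonempty, the supremum defining $Q(h)$ is attained, by upper semicontinuity.

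**Lemma 3.2** *Let $t\downarrow0$ along any set of positive values. Suppose that $x_t=O(t)$ and that $\lambda_t\in Y^*$ satisfies*

$$\sigma(\lambda_t,K)\le\langle\lambda_t,G(x_t,t)\rangle,\qquad D_xL(x_t,\lambda_t,t)=O(1).\tag{3.1}$$

*Then:*

*(i) $\lambda_t=O(1)$.*

*(ii) If moreover $x_t\in\Phi(td)$ and $D_xL(x_t,\lambda_t,t)\to0$, then $\lambda_t$ has weak\* accumulation points, all of them belong to $S(DL_d)$, and $f(x_t,t)/t\to v(DL_d)$.*

**Proof.** Put $e_t:=1+t\|\lambda_t\|$. Since $D_xG(x_t,t)=A+O(t)$ and $G(x_t,t)=O(t)$, condition (3.1) gives $|A^*\lambda_t|=O(e_t)$ and $\sigma(\lambda_t,K)=O(e_t)$. It also gives

$$0\le t^{-1}\langle\lambda_t,G(x_t,t)\rangle=A^*\lambda_t\cdot(x_t/t)+\langle\lambda_t,b\rangle+O(t)\|\lambda_t\|,$$

so that $-\langle\lambda_t,b\rangle\le O(e_t)$. By Lemma 3.1, $\|\lambda_t\|\le C(1+t\|\lambda_t\|)$ for some constant $C$ and all small $t$. This proves (i).

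Under the assumptions of (ii), accumulation points exist by (i). They belong to $\Lambda$, because now $c+A^*\lambda_t\to0$ and $\sigma(\lambda_t,K)\to0$. For any $\mu\in\Lambda$, (2.3) and (3.1) yield

$$t\,\ell(\mu)+O(t^2)\le f(x_t,t)\le L(x_t,\lambda_t,t)=t\,\ell(\lambda_t)+o(t).$$

Thus every accumulation point maximizes $\ell$ over $\Lambda$, and consequently $\ell(\lambda_t)\to v(DL_d)$. Taking $\mu\in S(DL_d)$ gives the last assertion. ■

We come to the main construction.

**Proposition 3.1** *Let $h$ be feasible for $(PL_d)$, let $w\in X$, and put $p_t:=th+\frac12t^2w$. Let $\delta$ stand either for $t$ or for $t^2$, and suppose that $\operatorname{dist}(G(p_t,t),K)=o(\delta)$. Then for small $t>0$ there are points*

$$x_t=p_t+\delta\xi_t\in\Phi(td),\qquad \xi_t=O(1),$$

*with the following properties.*

*(i) $c\cdot\xi_t+\frac12|\xi_t|^2\le o(1)$.*

*(ii) If $\xi_t\to0$, then $f_1(h)=v(DL_d)$, and there is $\lambda\in S(DL_d)$ such that*

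$$\limsup_{t\downarrow0}\Delta_h(x_t,t)\le q(h,\lambda).\tag{3.2}$$

**Proof.** Choose $\rho_t\to\infty$ so slowly that $\rho_t\delta\to0$ and $\rho_t\operatorname{dist}(G(p_t,t),K)=o(\delta)$. For $|x|\le1$ and $\|\lambda\|\le\rho_t$, set

$$\Psi(x,\lambda):=L(x,\lambda,t)-\sigma(\lambda,K)+\frac{|x-p_t|^2}{2\delta}.$$

On this domain $D^2_{xx}L=O(\rho_t)=o(1/\delta)$ uniformly, so $\Psi$ is convex in $x$ for small $t$. It is continuous in $x$, and concave and weak\* upper semicontinuous in $\lambda$. Hence it has a saddle point $(x_t,\lambda_t)$:

$$\Psi(x_t,\lambda)\le\Psi(x_t,\lambda_t)\le\Psi(x,\lambda_t)\qquad\text{for }|x|\le1,\ \|\lambda\|\le\rho_t.\tag{3.3}$$

Define $\xi_t:=(x_t-p_t)/\delta$. The choice $\lambda=0$ gives $\sigma(\lambda_t,K)\le\langle\lambda_t,G(x_t,t)\rangle$. The choice $\lambda=0$, $x=p_t$ gives

$$f(x_t,t)+\tfrac12\delta|\xi_t|^2\le f(p_t,t)+\langle\lambda_t,G(p_t,t)-y\rangle\qquad\text{for all }y\in K.\tag{3.4}$$

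The infimum over $y$ of the last term is at most $\rho_t\operatorname{dist}(G(p_t,t),K)=o(\delta)$. If $M$ is a common Lipschitz constant of the functions $f(\cdot,t)$, $0\le t\le1$, on the unit ball, we obtain $\frac12|\xi_t|^2\le M|\xi_t|+o(1)$. So $\xi_t=O(1)$ and $x_t=O(t)$. It follows that $f(x_t,t)-f(p_t,t)=\delta\,c\cdot\xi_t+o(\delta)$, and (3.4) gives (i).

Next we show that $x_t$ is feasible. For small $t$ it is an interior minimizer of $\Psi(\cdot,\lambda_t)$, so

$$D_xL(x_t,\lambda_t,t)=-\xi_t.\tag{3.5}$$

By Lemma 3.2(i), $\lambda_t$ is bounded, and thus $\|\lambda_t\|+1\le\rho_t$ for small $t$. For $\|\mu\|\le1$ we may then take $\lambda=\lambda_t+\mu$ in (3.3). By subadditivity of $\sigma(\cdot,K)$,

$$\langle\mu,G(x_t,t)\rangle\le\sigma(\lambda_t+\mu,K)-\sigma(\lambda_t,K)\le\sigma(\mu,K).$$

Since $K$ is closed and convex, the separation theorem shows that $G(x_t,t)\in K$.

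Finally suppose that $\xi_t\to0$. By (3.5), Lemma 3.2(ii) applies, and since $x_t/t\to h$ it gives $f_1(h)=v(DL_d)$. Take a sequence $t_k\downarrow0$ along which $\Delta_h(x_t,t)$ tends to its upper limit. Let $\lambda\in S(DL_d)$ be a weak\* accumulation point of $\lambda_{t_k}$. Given $r\in\mathcal T(h)$, insert in (3.4) points of $K$ of the form $y=tG_1(h)+\frac12t^2r+o(t^2)$. Expanding at $p_t$ by (2.1), we get

$$\Delta_h(x_t,t)\le c\cdot w+f_2(h)+\langle\lambda_t,Aw+G_2(h)-r\rangle+o(1).$$

Since $c+A^*\lambda=0$, it follows that

$$\limsup_{t\downarrow0}\Delta_h(x_t,t)\le f_2(h)+\langle\lambda,G_2(h)\rangle-\langle\lambda,r\rangle .$$

The multiplier $\lambda$ does not depend on $r$, so taking the infimum over $r$ proves (3.2). If $\mathcal T(h)$ is empty, then $q(h,\lambda)=+\infty$ and (3.2) is trivial. ■

## 4 Second order expansions

We apply Proposition 3.1 twice, with $\delta=t$ and then with $\delta=t^2$. Each time, optimality in an auxiliary problem will give $c\cdot\xi\ge0$ for every accumulation point $\xi$ of $\xi_t$. Part (i) of the proposition then forces $\xi=0$, so that part (ii) applies.

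We begin with the upper estimate.

**Proposition 4.1** *Suppose that $(DCQ)$ holds. Then*

$$\limsup_{t\downarrow0}\,v(td)/t\le v(PL_d).\tag{4.1}$$

*If $h\in S(PL_d)$, then $v(PL_d)=v(DL_d)$, and there are $\lambda\in S(DL_d)$ and a feasible path $x_t=th+o(t)$ satisfying (3.2).*

**Proof.** Let $h$ be feasible for $(PL_d)$. Then $\operatorname{dist}(G(th,t),K)=o(t)$, so Proposition 3.1 applies with $w=0$ and $\delta=t$. It gives feasible points $x_t=t(h+\xi_t)$ with

$$f(x_t,t)/t=f_1(h)+c\cdot\xi_t+o(1)\le f_1(h)+o(1).$$

This proves (4.1).

Now let $h$ be optimal, and let $\xi$ be an accumulation point of $\xi_t$. By (2.2), $h+\xi$ is feasible for $(PL_d)$, whence $c\cdot\xi\ge0$. As $c\cdot\xi+\frac12|\xi|^2\le0$, we have $\xi=0$. Thus $\xi_t\to0$, and Proposition 3.1(ii) completes the proof. ■

The lower estimate is obtained as in [5, Proposition 4.2].

**Proposition 4.2** *Let $t_k\downarrow0$ and $x_k=t_kh+\frac12t_k^2w_k\in\Phi(t_kd)$, with $t_kw_k\to0$. Suppose that $K$ is second order regular in the direction $G_1(h)$ with respect to $A$. Then*

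$$\operatorname{dist}(Aw_k+G_2(h),\mathcal T(h))\to0,\tag{4.2}$$

*so that $\mathcal T(h)\ne\emptyset$, and*

$$\liminf_{k\to\infty}\Delta_h(x_k,t_k)\ge Q(h).\tag{4.3}$$

**Proof.** The expansion of $G$ in (2.1) and Definition 2.1 give (4.2). For $\lambda\in S(DL_d)$ we deduce

$$-c\cdot w_k+\langle\lambda,G_2(h)\rangle=\langle\lambda,Aw_k+G_2(h)\rangle\le\sigma(\lambda,\mathcal T(h))+o(1).$$

By (2.1) again, $\Delta_h(x_k,t_k)=c\cdot w_k+f_2(h)+o(1)\ge q(h,\lambda)+o(1)$. As $\lambda$ is arbitrary, (4.3) follows. ■

**Theorem 4.1** (Bonnans, Cominetti and Shapiro [5]) *Let $x_0\in S(P_0)$ satisfy $(DCQ)$. Assume that some $o(t^2)$-optimal trajectory $\bar x(t)$ of $(P_{td})$ satisfies $|\bar x(t)-x_0|=O(t)$. Assume also that, for each $h\in S(PL_d)$, the set $K$ is second order regular in the direction $G_1(h)$ with respect to $A$. Then:*

*(i) The values $v(PL_d)$ and $v(Q_d)$ are finite, and*

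$$v(td)=v(0)+t\,v(PL_d)+\tfrac12t^2\,v(Q_d)+o(t^2).\tag{4.4}$$

*(ii) Let $x(t)$ be any $o(t^2)$-optimal trajectory. Every accumulation point of $(x(t)-x_0)/t$ as $t\downarrow0$ solves $(Q_d)$. Suppose further that $t\downarrow0$ along a set of values on which this quotient is bounded, and that $\lambda(t)$ is a Lagrange multiplier associated with $x(t)$. Then $\lambda(t)=O(1)$, and all its weak\* accumulation points belong to $S(DL_d)$.*

*(iii) If $\bar h\in S(Q_d)$ and $\bar w\in S(PQ_{d,\bar h})$, then $(P_{td})$ has an $o(t^2)$-optimal trajectory of the form $x_0+t\bar h+\frac12t^2\bar w+o(t^2)$.*

**Proof.** Let $x(t)$ be $o(t^2)$-optimal, and suppose that $x(t_k)/t_k\to h$ with $t_k\downarrow0$. By (2.2) and (4.1), $h$ is feasible for $(PL_d)$ and $f_1(h)=\lim v(t_kd)/t_k\le v(PL_d)$. So $h\in S(PL_d)$. Such limits exist for the trajectory $\bar x(t)$. Hence $v(PL_d)$ is finite and, by Proposition 4.1, it equals $v(DL_d)$, and $S(DL_d)\neq\emptyset$. Put

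$$V(t):=\frac{v(td)-t\,v(PL_d)}{\frac12t^2}.$$

Applying Proposition 4.2 to $x(t_k)$, and Proposition 4.1 to every element of $S(PL_d)$, we obtain

$$v(Q_d)\le Q(h)\le\liminf_{k\to\infty}V(t_k)\le\limsup_{t\downarrow0}V(t)\le v(Q_d).$$

Therefore $h\in S(Q_d)$ and $V(t_k)\to v(Q_d)$. Every sequence $t_k\downarrow0$ has a subsequence along which $\bar x(t_k)/t_k$ converges, so $V(t)\to v(Q_d)$.

This limit is finite. Indeed, Proposition 4.1 bounds it above by some $q(h,\lambda)$, which is less than $+\infty$ because $\mathcal T(h)\neq\emptyset$. Inequality (2.3), with $x_t=\bar x(t)$ and $\mu\in S(DL_d)$, bounds it below. This proves (i) and the first assertion of (ii). The assertion on multipliers is a special case of Lemma 3.2.

For (iii), put $p_t:=t\bar h+\frac12t^2\bar w$. Feasibility of $\bar w$ and (2.1) give $\operatorname{dist}(G(p_t,t),K)=o(t^2)$. Proposition 3.1 with $\delta=t^2$ provides feasible points

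$$x_t=t\bar h+\tfrac12t^2(\bar w+2\xi_t),\qquad\xi_t=O(1).$$

Let $\xi$ be an accumulation point of $\xi_t$. By (4.2) and closedness of $\mathcal T(\bar h)$, the point $\bar w+2\xi$ is feasible for $(PQ_{d,\bar h})$, whence $c\cdot\xi\ge0$. As before, this forces $\xi=0$. Thus $\xi_t\to0$, that is, $x_t=p_t+o(t^2)$. By (3.2),

$$\limsup_{t\downarrow0}\Delta_{\bar h}(x_t,t)\le Q(\bar h)=v(Q_d).$$

In view of (4.4), $x_t$ is $o(t^2)$-optimal. ■

**Corollary 4.1** *Under the assumptions of Theorem 4.1, a vector $h$ solves $(Q_d)$ if and only if there is an $o(t^2)$-optimal trajectory of the form $x_0+th+o(t)$.*

**Proof.** If $h\in S(Q_d)$, the path of Proposition 4.1 is $o(t^2)$-optimal by (3.2) and (4.4). The converse is contained in Theorem 4.1(ii). ■

REMARKS. The statement in [5] also assumes $\Lambda\neq\emptyset$. The proof shows that this follows from the other hypotheses. We have made no assumption on the interior of $K$ or on the Banach space $Y$. We do use the finite dimension of $X$, which is a standing assumption in [5] but is not needed for the upper estimates of [4].

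## 5 An example on multipliers

We show that the boundedness condition in Theorem 4.1(ii) cannot be omitted, even for a trajectory of exact solutions converging to $x_0$. Let $\psi(s):=s^6(2+\sin(1/s))$, with $\psi(0):=0$. This function is nonnegative and of class $\mathcal C^2$. Its derivative changes sign infinitely often as $s\downarrow0$, so it has critical points $s_k\downarrow0$. We may choose them so that $t_k:=\psi(s_k)>0$ decreases strictly. With $d=1$ and $K=\mathbb R^2_-$, consider

$$\operatorname*{Min}_{x\in\mathbb R^2}\ x_2\quad\text{s.t.}\quad u-x_2\le0,\quad\psi(x_1)-x_2\le0 .$$

All the hypotheses of Theorem 4.1 hold at $x_0=0$, with $v(t)=t$ and $\bar x(t)=(0,t)$. Moreover $S(DL_d)=\{(1,0)\}$.

Define $x(t_k):=(s_k,t_k)$, and $x(t):=\bar x(t)$ for all other $t$. This trajectory is optimal and tends to $x_0$, and its difference quotient has the accumulation point $(0,1)$. However, the multiplier $\lambda(t_k)=(0,1)$ is associated with $x(t_k)$ for every $k$, and it does not belong to $S(DL_d)$. Along this sequence $|x(t_k)|/t_k\to\infty$.
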